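# Persistence Exponents and the Number of Restarts in Learning of Ising Model Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an Ising model from Glauber dynamics becomes exponentially cheaper when the system is restarted from a random configuration before every update. We ask how many restarts this gain requires. For a ring of $n$ spins with couplings $\pm\beta$, we give upper and lower bounds that match up to powers of $\ln n$. A single run must last $e^{4\beta}$ sweeps, whereas $R\ge2$ runs need $\min\{n^{8/(3R)},e^{4\beta}\}$ sweeps each. One restart therefore makes the sample complexity polynomial in $n$ at every temperature. The number $8/3$ is the reciprocal of the persistence exponent of the Ising chain. In two dimensions, runs of temperature-independent length must number $\Theta(\ln n)$ on the honeycomb lattice, while $o(\ln n)$ of them suffice on the square lattice at low temperature.

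## 1 Introduction

The graph of an Ising model records which pairs of variables interact directly, and recovering it from data is a basic task in statistical physics and machine learning. At low temperature the task is expensive. A system in equilibrium rarely leaves its ground states, so the number of samples grows exponentially with the coupling strength $\beta$.

In the worst case, watching the dynamics does not remove this cost. Bresler, Gamarnik and Shah (2018) learned graphs of degree $d$ from one Glauber trajectory with $e^{O(\beta d)}\ln n$ updates per spin, and proved an exponential lower bound. Later work covers other chains and weaker observations, again at exponential cost (Gaitonde & Mossel, 2024; Gaitonde, Moitra & Mossel, 2025).

Dutt, Lokhov, Vuffray and Misra (2021) showed that restarts help. They defined a protocol with $R$ independent runs from random configurations and studied its two extremes: a single run (the T-regime) and a restart before every update (the M-regime). In the M-regime they proved a bound of order $e^{2\beta d}\ln n$ updates per spin, and on some graphs they observed no dependence on $\beta$ at all. Gaitonde and Mossel (2024) improved the exponent to $O(\beta\sqrt d)$. These results use at least of order $n\ln n$ restarts, each of which randomizes the whole system. Collections of short runs were explored numerically by Decelle, Ricci-Tersenghi and Zhang (2016), and the number of runs is the usual measure of cost for epidemic cascades (Netrapalli & Sanghavi, 2012). To our knowledge, nobody has asked how few restarts suffice for Glauber dynamics.

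The physics of coarsening suggests that the answer can be small. A large system started at random stays out of equilibrium for a long time, and its domain walls reveal the edges that they cross. The obstacle is the set of *persistent* spins, which no wall has reached. Derrida, Hakim and Pasquier (1995, 1996) found that their density on the zero-temperature chain decays as $t^{-3/8}$. FitzGerald, Tribe and Zaboronski (2022) gave a rigorous proof for Brownian walls. See Bray, Majumdar and Schehr (2013) for a review.

In this work we prove that this exponent determines the sample complexity of learning a ring, for every fixed number of runs and all $\beta\ge1$. Persistence alone does not give the result, because a spin that flips only a few times need not reveal its neighbors. We therefore derive an exact formula for the Laplace transform of the time that walls spend on an edge. We also show that long runs can replace restarts on the square lattice but not on the honeycomb lattice. The earlier learning bounds allow general couplings, whereas ours concern couplings of equal magnitude.

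Section 2 defines the problem. Section 3 gives the estimator and the results for rings, Section 4 treats other topologies, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Problem statement

### 2.1 Ising model and Glauber dynamics

Let $G=([n],E)$ be a $d$-regular graph with couplings $J^\star_{ij}=\pm\beta$ on its edges and no magnetic fields. We assume $\beta\ge1$, and $\beta$ may depend on $n$ in any way. The model is *ferromagnetic* if all couplings are positive. A *ring* is a cycle through all $n$ nodes.

The local field at $i$ is $h_i(\sigma)=\sum_{j\in\partial i}J^\star_{ij}\sigma_j$, where $\partial i$ is the neighborhood of $i$. Each node has an independent Poisson clock of rate one. When the clock of $i$ rings, $\sigma_i$ is set to $s\in\{-1,+1\}$ with probability
$$\tfrac12\left(1+s\tanh h_i(\sigma)\right).$$
We call a unit of time a *sweep*.

### 2.2 Multi-start observations and the model selection problem

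We observe $R$ independent runs of $T\ge2$ sweeps, each started from a uniformly random configuration. The data consist of the initial configurations and the time, node and outcome of every update. The expected number of updates is $m=nRT$. The clock times carry no information about $G$, so this is the protocol of Dutt et al. with Poisson batch sizes. Allowing runs of unequal lengths would change the optimal $m$ by at most a factor $R$.

**The model selection problem.** The learner outputs an edge set $\hat E$. We consider both exact recovery, $\hat E=E$, and the number of errors $|\hat E\,\triangle\,E|$. In the upper bounds the learner knows only $d$ and $\beta$. In the lower bounds the model is ferromagnetic and is known up to a uniformly random labeling of its nodes.

**Notation.** We write $L=\ln n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Asymptotic statements refer to $n\to\infty$ and are uniform in $\beta$.

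## 3 Learning Ising rings from a few runs

### 3.1 Learning algorithm

We minimize the dynamic pseudo-likelihood of Dutt et al. over a finite set. Let $\mathcal J_i$ consist of the vectors $(J_{ij})_{j\neq i}$ with exactly $d$ nonzero entries, each equal to $\pm\beta$. The *Dynamic Constrained Pseudo-Likelihood Estimator* is
$$\textbf{D-CPLE:}\qquad \hat J_i\in\operatorname*{argmin}_{J_i\in\mathcal J_i}\ -\sum_{\text{updates of }i}\ln\Big[1+\sigma_i^{\rm new}\tanh\Big(\sum_{j\ne i}J_{ij}\sigma_j\Big)\Big].$$
The set $\hat E$ contains $\{i,j\}$ if $\hat J_{ij}\neq0$ or $\hat J_{ji}\ne0$. For a ring, enumeration takes $O(n^2m)$ operations.

### 3.2 Scaling of the sample complexity with the number of runs

Define
$$T_1=e^{4\beta},\qquad T_R=\min\{n^{8/(3R)},\,e^{4\beta}\}\quad\text{for }R\ge2.$$

**Theorem 1 (Ring: Structure Learning from $R$ Runs).** *There are absolute constants $C,\delta_0>0$ such that the following hold for each fixed $R\ge1$ and large $n$.*

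*i) If $T\ge L^{C}T_R$, then D-CPLE recovers any ring, with any signs, with probability $1-o(1)$.*

*ii) If $T\le L^{-C}T_R$, then every estimator fails with probability at least $\delta_0$.*

At very low temperature the costs are as follows, up to powers of $\ln n$. The last column comes from Theorem 3 below.

| Number of runs $R$ | 1 | 2 | 3 | 4 | $C\ln n$ |
|---|---|---|---|---|---|
| Updates per spin | $e^{4\beta}$ | $n^{4/3}$ | $n^{8/9}$ | $n^{2/3}$ | $1$ |

The mechanism is simple. About $nT^{-3R/8}$ spins are persistent in all runs, and two adjacent spins inside a persistent stretch cannot be told apart. Coarsening ends after about $n^2$ sweeps, which leaves about $n^{1-3R/4}$ such spins. This number diverges only for $R=1$, and the learner must then wait for thermal excitations.

The same exponent gives the whole learning curve.

**Theorem 2 (Ring: Fraction of Misidentified Edges).** *Fix $R\ge1$, and let $T\le\min\{n^2,L^{-4}e^{4\beta}\}$. For large $n$, D-CPLE satisfies the upper bound, and every estimator satisfies the lower bound, in*
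$$L^{-CR}\,T^{-3R/8}\ \le\ \tfrac1n\,\mathbb E|\hat E\,\triangle\,E|\ \le\ L^{CR}\,T^{-3R/8}.$$

In particular, one run of polylogarithmic length recovers almost all edges, however low the temperature. By contrast, an edge is unsatisfied in equilibrium with probability $O(e^{-2\beta})$, so almost all spins stay fixed along a stationary trajectory of length $o(e^{2\beta})$. For partial recovery, the exponential reduction is thus already present in the T-regime.

## 4 Applications to other topologies

### 4.1 Regular graphs and the honeycomb lattice

Logarithmically many runs always suffice. When the graph has many small stable sets, longer runs cannot reduce this number.

**Theorem 3 (Regular Graphs: Logarithmically Many Runs).**

*i) For each $d$ there is $C_d$ such that D-CPLE recovers any $d$-regular model from $R\ge C_d\ln n$ runs of two sweeps, with probability $1-o(1)$.*

*ii) On the ferromagnetic periodic honeycomb lattice with both sides tending to infinity, if $R\le\frac1{60}\ln n$ and $T\le e^{2\beta}$, then every estimator fails with probability at least $\frac12-o(1)$.*

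### 4.2 The square lattice

On the square lattice, as on the ring, walls can move at no energy cost.

**Theorem 4 (Square Lattice: Sublogarithmically Many Runs).** *For every $\gamma>0$ there are constants $T$ and $\beta_0$ such that, for all $\beta\ge\beta_0$, D-CPLE recovers the ferromagnetic $\sqrt n\times\sqrt n$ periodic lattice from $\lceil\gamma\ln n\rceil$ runs of $T$ sweeps, with probability $1-o(1)$.*

## 5 Conclusions and future work

The number of restarts needed for a temperature-independent sample complexity depends on how the system coarsens. It is logarithmic on the honeycomb lattice and sublogarithmic on the square lattice. On a ring, two runs are necessary and sufficient, and the persistence exponent fixes their length.

We have not determined the order of $R$ on the square lattice. Simulations there give a persistence exponent $\theta\approx0.2$ (Bray et al., 2013), and we conjecture that $T=n^{1/(\theta R)+o(1)}$ suffices once $\theta R>1$. It also remains open to remove the logarithmic factors in Theorem 1 and to treat couplings of unequal magnitude, which can trap walls.

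---

# Appendix

## S1 Analysis of the estimator D-CPLE

We first state four propositions and deduce the theorems from them. Their proofs follow in Sections S1.3–S4.

### S1.1 Conditions for success and failure

A directed edge $(u,i)$ is *active* in $\sigma$ if $\sigma_uh_u(\sigma)\le0$ and flipping $\sigma_u$ changes $\operatorname{sign}h_i\in\{-1,0,1\}$. Let $A_t$ be the time for which it is active during $[0,t]$ in one run.

**Proposition 1 (Active Edges Are Found).** *There is $c_d>0$ such that, for every directed edge $(u,i)$ and all $K,\epsilon>0$,*
$$\mathbb P(\hat J_{iu}=0)\le(2n)^de^{-c_dK}+e^{\epsilon K}\big(\mathbb E\,e^{-\epsilon A_{T-1}}\big)^R.\tag{S1}$$

An edge $uv$ of a ferromagnet is *frozen* in a run if $u$, $v$ and all their neighbors start with the same spin and never flip.

**Proposition 2 (Frozen Edges Cause Errors).** *On a randomly labeled triangle-free ferromagnet with $d\ge2$, every estimator satisfies*
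$$\mathbb P(\hat E\ne E)\ge\tfrac12\,\mathbb P(\text{some edge is frozen in all runs}).$$
*On a ring with $n\geq5$, also $\mathbb E|\hat E\triangle E|\ge n\,\mathbb P(\text{a given edge is frozen in all runs})$.*

An edge $ui$ of a ring carries a *wall* if $J^\star_{ui}\sigma_u\sigma_i<0$. Let $W_t$ be the time for which a given edge carries a wall during $[0,t]$. Such an edge is active in both directions, so $A_t\ge W_t$.

**Proposition 3 (Walls on a Ring).** *The following hold for large $n$ and $T\ge1$.*

*a) For any signs and $0<\epsilon\le\frac12$, $\ \mathbb Ee^{-\epsilon W_T}\le L^{C}\epsilon^{-3/4}\min(T,n^2)^{-3/8}$.*

*b) For any signs, $\mathbb Ee^{-W_T}\le2\exp(-ce^{-4\beta}T)$.*

*c) For a ferromagnet with $T\le L^{-4}e^{4\beta}$, a given edge is frozen in a run with probability at least $L^{-1}T^{-3/8}$.*

*d) Suppose in addition that $R$ is fixed, and that $R=1$ or $T\le L^{-C}n^{8/(3R)}$. Then some edge is frozen in all $R$ runs with probability at least $c$.*

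**Proposition 4 (Activity on the Square Lattice).** *For the zero-temperature ferromagnet on $\mathbb Z^2$ with uniform initial spins, every directed edge has $A_\infty=\infty$ almost surely.*

### S1.2 Proofs of the structure learning theorems

*Proof of Theorem 1.* Choose $K=O(L)$ so that the first term of (S1) is at most $n^{-2}$. Let the constant $C$ of the theorem be large.

If $T\ge L^Ce^{4\beta}$, apply Proposition 3b with $\epsilon=1$. If $R\ge2$ and $T\ge L^Cn^{8/(3R)}$, apply Proposition 3a with $\epsilon=1/K$, noting that $L^Cn^{8/(3R)}\le n^2$. In both cases the second term of (S1) is $o(1/n)$. A union bound shows that every estimated neighborhood contains the true one. The two have the same size, which proves i).

Part ii) follows from Propositions 2 and 3d. ∎

*Proof of Theorem 2.* The number of errors is at most twice the number of directed edges $(u,i)$ with $\hat J_{iu}=0$. Choose $K=O(RL)$ so that the first term of (S1) is at most $n^{-R}\le T^{-3R/8}$, and apply Proposition 3a with $\epsilon=1/K$. The lower bound follows from Propositions 2 and 3c. ∎

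*Proof of Theorem 3.* i) The activity of $(u,i)$ depends on at most $2d$ spins. Some pattern of these spins is active: let the other neighbors of $i$ contribute $0$ or $\beta$ to $h_i$, and then choose $\sigma_u$ with $\sigma_uh_u\le0$. With probability at least $(2e)^{-2d}$, the run starts in this pattern and none of its clocks rings before time 1. Hence $\mathbb Ee^{-A_1}\le1-\frac12(2e)^{-2d}$. Apply (S1) with $\epsilon=1$ and $K=O_d(L)$.

ii) The four hexagons touching an edge form a patch of 16 nodes, each with at least two neighbors in the patch. While the patch is all plus, an update inside it gives minus with probability at most $e^{-2\beta}$. Generate each outcome from a uniform variable, with minus corresponding to small values. The central edge is frozen if the patch starts all plus and none of its variables falls below $e^{-2\beta}$.

This happens in all runs with probability at least $(2e)^{-16R}\ge n^{-1/2}$, independently for disjoint patches. There are $\Omega(n)$ disjoint patches, and Proposition 2 finishes the proof. ∎

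*Proof of Theorem 4.* Fix $\xi>0$. By Proposition 4, there is $T$ with $\mathbb Ee^{-A_{T-1}}\le\xi/2$ on $\mathbb Z^2$ at zero temperature. The variable $A_{T-1}$ is determined by an almost surely finite set of initial spins and updates. For large $n$ this set fits in the periodic lattice, and for large $\beta$ all of these updates follow the zero-temperature rule, with joint probability at least $1-\xi/2$.

Thus $\mathbb Ee^{-A_{T-1}}\le\xi$ for the actual model. Apply (S1) with $\epsilon=1$ and $K=CL$, and choose $\xi$ so that $\gamma\ln(1/\xi)\ge C+2$. ∎

### S1.3 Proofs of the two conditions

*Proof of Proposition 1.* We use a dynamic form of the Bhattacharyya bound. Fix a candidate $J_i\in\mathcal J_i$ with $J_{iu}=0$, and let $h_i'$ be its local field. Let $\Lambda_t$ be the likelihood ratio of the candidate to the truth, over the updates of $i$ in one run up to time $t$. Put
$$\mathcal B=\{\sigma:\operatorname{sign}h_i\ne\operatorname{sign}h_i'\}.$$
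Membership in $\mathcal B$ depends on at most $2d$ spins, none of which is $\sigma_i$.

An update of $i$ multiplies $\sqrt\Lambda$ by a factor of conditional mean at most $1-\frac18(\tanh h_i-\tanh h_i')^2$. Both fields lie in $\beta\mathbb Z$ and $\beta\ge1$, so on $\mathcal B$ this mean is at most $1-\frac1{14}$.

Let $\zeta=e^{-2d}/100$, $c_d=\zeta/2$ and $\phi=1-\zeta\mathbf 1_{\mathcal B}$. Consider the drift of $\sqrt{\Lambda_t}\,e^{c_dA_t}\phi(\sigma^t)$, divided by $\sqrt{\Lambda_t}\,e^{c_dA_t}$.

- On $\mathcal B$ it is at most $c_d-(1-\zeta)/14+2d\zeta<0$.
- Outside $\mathcal B$, if $(u,i)$ is active, then $u$ flips at rate at least $\frac12$. This flip changes $\operatorname{sign}h_i$ and not $h_i'$, so it leads into $\mathcal B$. The drift is at most $c_d-\zeta/2=0$.
- In the remaining case no term is positive.

The process is therefore a supermartingale.

With probability at least $e^{-2d}/2$, the clock of $i$ rings during $[T-1,T]$ before any of the $2d$ other relevant clocks. It follows that $\mathbb E[\sqrt{\Lambda_T/\Lambda_{T-1}}\mid\sigma^{T-1}]\le\phi(\sigma^{T-1})$, and hence
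$$\mathbb E\big[\sqrt{\Lambda_T}\,e^{c_dA_{T-1}}\big]\le1.$$

The candidate can be chosen only if the product of $\Lambda_T$ over the runs is at least 1. By Markov's inequality, this occurs together with $\sum_{\rm runs}A_{T-1}\ge K$ with probability at most $e^{-c_dK}$. There are at most $(2n)^d$ candidates. Finally, the second term of (S1) bounds $\mathbb P(\sum_{\rm runs}A_{T-1}<K)$. ∎

*Proof of Proposition 2.* Generate the runs on the unlabeled graph, and draw the labeling independently. Suppose that $uv$ is frozen in all runs. Exchange the labels of $u$ and $v$, and also exchange their clock times.

All updates of $u$ and $v$ in a run have the same field and outcome, so this involution preserves probability. It also preserves the data and the set of frozen edges. It changes the labeled graph, because $u$ has a neighbor other than $v$ that is not adjacent to $v$. Applying it to the first frozen edge in a fixed order gives the first claim.

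On a ring, let $a,u,v,b$ be consecutive. The involution reverses the status of the four labeled pairs $au$, $vb$, $av$, $ub$. On the frozen event, the estimator therefore errs on two of them on average. Sum over the $n$ edges $uv$; each pair is counted at most twice. ∎

## S2 Wall occupation time at zero temperature

At zero temperature, each spin of a ferromagnetic ring copies each neighbor at rate $\frac12$. The walls jump to each side at rate $\frac12$ and annihilate on meeting.

Consider a ring of even size $N=2M\ge4$, with edges $0,\dots,N-1$. The initial walls form a uniformly random even subset. Let $W_\infty$ refer to edge 0, and put $Z(\kappa)=\mathbb Ee^{-\kappa W_\infty/2}$ for $\kappa>0$.

Let $\lambda(q)=2-2\cos q$, $k_j=(2j-1)\pi/N$ and $y_j=\lambda(k_j)$ for $1\le j\le M$. Define
$$Y=\operatorname{diag}(y_j),\qquad X=Y+\kappa vv^{\top},\qquad v=M^{-1/2}(1,\dots,1)^\top.$$
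The eigenvalues of $X$ interlace strictly with those of $Y$: $y_1<x_1<y_2<\dots<y_M<x_M$. Set
$$g(t)=\sum_j\big(e^{-ty_j}-e^{-tx_j}\big),\qquad\mathcal I=\int_0^\infty g(t)^2\,\frac{dt}t.$$

**Lemma 1.** *There is a positive semidefinite matrix $\Gamma$ of trace $\kappa$ such that*
$$Z(\kappa)=(1+\kappa N/4)^{-1/2}\,e^{-\mathcal I/2}\,\det(I+\Gamma/8).\tag{S2}$$

*Proof.* **Pfaffian form.** This step is the standard one for annihilating walks; Derrida et al. (1995) also reduce persistence on a ring to a Pfaffian.

For integers $x\le y\le x+N$, let $w(x,y)$ be $\mathbb Ee^{-\kappa W_\infty/2}$ for two initial walls at $x$ and $y$ modulo $N$. Then $w(x,x)=w(x,x+N)=1$ and $w(y,x+N)=w(x,y)$. For $x<y<x+N$,
$$(\mathcal L_x+\mathcal L_y)w=0,\qquad \mathcal Lf(x)=f(x+1)+f(x-1)-(2+\kappa\mathbf 1_{x\equiv0})f(x).\tag{S3}$$

For $z_1\le\dots\le z_{2k}\le z_1+N$, consider the Pfaffian with entries $w(z_a,z_b)$, $a<b$. When all the inequalities are strict, each of its terms is annihilated by $\sum_a\mathcal L_{z_a}$. When $z_a=z_{a+1}$, it reduces to the Pfaffian without these two points. It is also invariant under $(z_1,\dots,z_{2k})\mapsto(z_2,\dots,z_{2k},z_1+N)$.

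It therefore solves the backward equations for $\mathbb Ee^{-\kappa W_\infty/2}$. These have a unique solution, since all walls eventually annihilate. Let $\mathsf w$ be the antisymmetric $N\times N$ matrix with entries $w(x,y)$ above the diagonal. Then
$$Z=2^{1-N}\sum_{|U|\text{ even}}\operatorname{Pf}\mathsf w_U=2^{1-N}\operatorname{Pf}(\mathsf w+B),$$
where $B$ is antisymmetric with $B_{xy}=(-1)^{x+y+1}$ for $x<y$. The second equality uses the expansion
$$\operatorname{Pf}(\mathsf w+B)=\sum_U(-1)^{\Sigma U-|U|/2}\operatorname{Pf}\mathsf w_U\operatorname{Pf}B_{U^c}$$
of Stembridge (1990), together with $\operatorname{Pf}B_V=(-1)^{\Sigma V+|V|/2}$. Here $\Sigma U$ is the sum of the elements of $U$.

**Fourier transform.** Let $S$ be the shift $Sf(x)=f(x+1)$ on functions with $f(x+N)=-f(x)$. Put
$$D=S-S^{-1},\qquad H_0=2-S-S^{-1},\qquad H=H_0+\kappa e_0e_0^\top.$$
Equation (S3) with its boundary values reads $H\mathsf w+\mathsf wH=2D$. Moreover,
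$$B=\sum_{r=1}^{N-1}(-1)^{r+1}S^r=(S-1)(S+1)^{-1}=(4-H_0)^{-1}D.$$
In the orthonormal basis $M^{-1/2}\cos k_jx$, $M^{-1/2}\sin k_jx$,
$$H_0=\begin{pmatrix}Y&0\\0&Y\end{pmatrix},\quad H=\begin{pmatrix}X&0\\0&Y\end{pmatrix},\quad D=\begin{pmatrix}0&\Delta\\-\Delta&0\end{pmatrix},\quad\Delta=\operatorname{diag}(2\sin k_j).$$

Let $\Phi$ be the unique solution of $X\Phi+\Phi Y=I$. Then $\mathsf w+B$ has zero diagonal blocks and upper right block $(2\Phi+(4-Y)^{-1})\Delta$.

We have $\det H_0=\prod_{z^N=-1}|1-z|^2=4$, and $\Delta^2=Y(4-Y)$. Since $k\mapsto\pi-k$ permutes the $k_j$, this gives $\det Y=\det(4-Y)=\det\Delta=2$. Therefore
$$Z=2^{1-N}\,|\det(8\Phi+X\Phi-\Phi Y)|=2\,|\det2\Phi|\,|\det(I+\Gamma'/8)|,\tag{S4}$$
where $\Gamma'=X-\Phi Y\Phi^{-1}$ has trace $\kappa$.

**The first determinant.** Let $O$ be orthogonal with $OXO^\top=\bar X:=\operatorname{diag}(x_a)$. Then
$$O_{ab}=\frac{\kappa(Ov)_av_b}{x_a-y_b},\qquad(O\Phi)_{ab}=\frac{\kappa(Ov)_av_b}{x_a^2-y_b^2}.\tag{S5}$$
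The ratio of these two Cauchy determinants is
$$\det\Phi=\frac{\prod_{a<b}(x_a+x_b)(y_a+y_b)}{\prod_{a,b}(x_a+y_b)}.$$
Hence
$$(\det2\Phi)^2=\frac1{\det X\det Y}\prod_{a,b}\frac{(x_a+x_b)(y_a+y_b)}{(x_a+y_b)^2}=\frac{e^{-\mathcal I}}{\det X\det Y},$$
by Frullani's integral. The function $f(x)=N/4-x/2$ on $0\le x\le N$ solves $H_0f=e_0$. Thus $v^\top Y^{-1}v=N/4$ and $\det X=2(1+\kappa N/4)$.

**The second determinant.** By interlacing, the residues in
$$\frac{\prod_b(z-y_b^2)}{\prod_a(z-x_a^2)}=1+\sum_a\frac{u_a^2}{z-x_a^2}$$
are positive, which defines a vector $u$ with positive entries. Setting $z=y_b^2$ shows that $(u_a/(x_a^2-y_b^2))_a$ is an eigenvector of $\bar X^2-uu^\top$ with eigenvalue $y_b^2$.

By (S5), the matrix of these eigenvectors differs from $O\Phi$ by invertible diagonal factors on both sides. So $\Gamma'$ is similar to
$$\Gamma=\bar X-(\bar X^2-uu^\top)^{1/2}.$$
This matrix is positive semidefinite because the square root is operator monotone. Substituting into (S4) gives (S2). ∎

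**Lemma 2.** *We have $Z(\kappa)\le C(\kappa N)^{-3/4}$ for $0<\kappa\le1$. Moreover, $cN^{-3/4}\le\mathbb P(W_\infty=0)\le CN^{-3/4}$.*

*Proof.* Interlacing and $\sum_j(x_j-y_j)=\kappa$ give
$$0\le g(t)\le\min\{\kappa t,\,e^{-ty_1}\},\qquad y_1\ge4/N^2.\tag{S6}$$
We next show that $g$ is close to $\frac12$ at intermediate times.

The function $\sin(q(N/2-x))$ on $0\le x\le N$ is an eigenvector of $H$, with eigenvalue $\lambda(q)$, whenever
$$\kappa\sin(qN/2)+2\sin q\cos(qN/2)=0.$$
Put $\theta_j=2\pi j/N$. For $j<M$ the left side changes sign on $(k_j,\theta_j)$. By interlacing, the root $q_j$ in this interval satisfies $\lambda(q_j)=x_j$. Since $\tan(N(\theta_j-q_j)/2)=2\sin q_j/\kappa$, we get $\theta_j-q_j\le4\theta_j/(\kappa N)$. Also $q_j\ge\theta_j/2$ and $x_M\ge2$.

Let $g_0(t)=\sum_{l=1}^{N-1}(-1)^{l+1}e^{-t\lambda(\pi l/N)}$. Using $\lambda'(q)\le 2q$ and $\lambda(q)\ge4q^2/\pi^2$,
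$$0\le g_0-g\le e^{-2t}+\frac8{\kappa N}\sum_{j<M}t\theta_j^2e^{-t\theta_j^2/\pi^2}\le e^{-2t}+\frac C{\kappa\sqrt t}.$$

Consider the walk on $\mathbb Z_{2N}$ that starts at 0 and jumps to each side at rate one. Let $P_t$ be its probability of being at $N$. Fourier inversion gives $g_0=\frac12(1+e^{-4t})-NP_t$. The antipode is the least likely site, and more than $N$ sites lie at distance at least $N/2$ from the start. Chebyshev's inequality thus gives $NP_t\le8t/N^2$. Altogether,
$$\frac12-\frac{8t}{N^2}-e^{-2t}-\frac C{\kappa\sqrt t}\le g(t)\le\frac12+e^{-4t}.\tag{S7}$$

For $1/N\le\kappa\le1$, integrate $g^2\ge g-\frac14$ against $dt/t$ over $[\kappa^{-2},N^2]$. This gives $\mathcal I\ge\frac12\ln(\kappa N)-C$. Since $\det(I+\Gamma/8)\le e^{\kappa/8}$, the first claim follows from (S2). For $\kappa<1/N$ it is trivial. It also bounds $\mathbb P(W_\infty=0)\le Z(1)$.

For $\kappa\ge1$, use (S7) on $[1,N^2]$ and (S6) elsewhere. This gives $\mathcal I\le\ln\kappa+\frac12\ln N+C$. Since $\det(I+\Gamma/8)\ge1+\kappa/8$, we obtain $Z(\kappa)\ge cN^{-3/4}$. Let $\kappa\to\infty$. ∎

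## S3 Finite runs at positive temperature

Put $\eta=2/(e^{4\beta}-1)\le0.04$. In this section we run the clocks at rate $1+\eta$, which affects only the constants in Proposition 3.

The ring is then a noisy voter model with the usual graphical construction (Liggett, 1985). Each spin copies each neighbor at rate $\frac12$, multiplied by the sign of the coupling; these events are *arrows*. Each spin also takes a fresh uniform value at rate $\eta$; these events are *marks*.

Following arrows backward in time gives coalescing simple random walks, which we call *paths*. A spin gets its value from the first mark on its path, or from the initial configuration if there is none. Deleting the marks gives the zero-temperature process, $\eta=0$.

Let $\ell(T)$ be the least even integer above $60L\sqrt T$.

**Lemma 3.** *Let $1\le T\le2n^2$. With probability at least $1-n^{-10}$, all paths started from four given consecutive nodes during $[0,T]$ stay within distance $\ell(T)/4$ of them.*

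*Proof.* A path leaves the four nodes through an outgoing arrow, and the expected number of such arrows is $T$. By the exponential maximal inequality, the path following a given arrow reaches distance $x$ with probability at most $4e^{-x/\sqrt T}$. Take $x=\ell(T)/4-1$. ∎

Signs along an arc can be removed by redefining the spins. So, up to an error $2n^{-10}$, the walls among these four nodes have the same law during $[0,T]$ on every ring of size at least $\ell(T)$, whatever its signs.

**Lemma 4.** *On a ring of size $k\le n$ with any signs, and for $\eta\ge0$, $T\geq1$ and $0<\epsilon\le\frac12$,*
$$\mathbb Ee^{-\epsilon W_T}\le L^C\epsilon^{-3/4}\min(T,k^2)^{-3/8}.$$

*Proof.* The left side decreases in $T$. At the cost of a power of $L$, we may thus assume $T\le(k/120L)^2$. We may also assume $T\ge L^2$, since otherwise the bound is trivial. By Lemma 3 it suffices to treat the ferromagnetic ring of size $N=\ell(T)\le k$.

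We first remove the marks. Write the edge as $uv$. Then
$$e^{-\epsilon W_T}=e^{-\epsilon T/2}\exp\Big(\frac\epsilon2\int_0^T\sigma_u^t\sigma_v^t\,dt\Big)$$
expands into products of spins with nonnegative coefficients. Given the arrows and the positions of the marks, such a product has mean 1 if each source of randomness is used an even number of times. Otherwise it has mean 0. Deleting the marks only merges sources, so it cannot decrease this mean. We may therefore take $\eta=0$.

Let $b=\lfloor c\sqrt{T/L}\rfloor$ with $c$ small. Call a configuration *clear* if the $2b$ spins centered on $uv$ are equal. Divide $[0,T]$ into $\lceil20L\rceil$ stages of equal length $s$. Within one stage, the paths from the two ends of this arc merge, trapping all paths between them, with probability at least
$$1-Cb/\sqrt s-2b/N\ge\tfrac12.$$
Hence the first clear time $\tau$ satisfies $\mathbb P(\tau>T)\le n^{-10}$.

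From a clear configuration, $uv$ never again carries a wall with probability at least $(b/N)^2$. Indeed, by monotonicity we may suppose that all spins outside the arc have the opposite sign. There are then two walls, at $b$ and $N-b$, moving independently until they meet. For two independent walks, the probability that the first reaches $N$ before $0$ and the second reaches $0$ before $N$ is $(b/N)^2$. On this event they meet before either reaches $uv$.

The strong Markov property at $\tau$ gives
$$Z(2\epsilon)\ge(b/N)^2\big(\mathbb Ee^{-\epsilon W_T}-n^{-10}\big).$$
Since $b/N\ge cL^{-3/2}$, Lemma 2 completes the proof. ∎

**Lemma 5.** *Let $T\ge1$. On a ring of size $n$, with probability at least $1-n^{-8}$, the union of all paths started from a given node during $[0,T]$ has total time-length at most $L^3T$.*

*Proof.* Extend the arrows to all positive times. Let $\nu(s)$ be the number of nodes occupied at time $s$ by the paths started from the given node at later times. Its law does not depend on $s$.

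To bound $\nu(0)$, group the starting times into $[0,1]$, the intervals $[a,2a]$ for $a=1,2,4,\ldots\le n^2$, and $[n^2,\infty)$. By Lemma 3, the first group contributes $O(L)$ nodes, and the group $[a,2a]$ stays in a fixed arc of length at most $\ell(2a)$. Each statement fails with probability at most $n^{-10}$. For the last group, take $a=n^2$ and let the arc be the whole ring.

Divide $[0,a]$ into $\lceil20L\rceil$ stages of equal length $s$. Paths from adjacent nodes fail to merge within a stage with probability at most $C/\sqrt s$. So, in each stage, the paths from all nodes of the arc end on at most
$$2\big(1+C\ell(2a)/\sqrt s\big)=O(L^{3/2})$$
nodes with probability at least $\frac12$. The stages are independent, so some stage succeeds except with probability $n^{-10}$.

There are $O(L)$ groups, and hence $\mathbb P(\nu(0)>L^3/2)\le n^{-9}$. The total length is at most
$$\tfrac12L^3T+n\int_0^T\mathbf 1\{\nu(s)>L^3/2\}\,ds,$$
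and Markov's inequality gives the claim. ∎

*Proof of Proposition 3.* **Part a)** is Lemma 4 with $k=n$.

**Part b).** A wall appears on the edge at rate at least $\eta$ and disappears at rate at most 4. Let $\psi_t=0.9$ when a wall is present, and $\psi_t=1$ otherwise. Up to a positive factor, the drift of $\psi_te^{-W_t+\eta t/10}$ is at most $0.9(\eta/10-1)+0.4<0$ in the first case. In the second case it is at most $\eta/10-\eta/10=0$. Hence $\mathbb Ee^{-W_T}\le2e^{-\eta T/10}$.

**Parts c) and d) at zero temperature.** Place walls independently with probability $\frac12$ on a segment of $k$ edges. Let $s_k^+(T)$ be the probability that their number is even and that none leaves the segment by time $T$. Define $s_k^-(T)$ in the same way for an odd number, and put $s_k=s_k^++s_k^-$.

Then $s_k^\pm(T)=\mathbb P(W_T=0)$ on a ring of size $k+1$ whose coupling signs multiply to $\pm1$. We have $s_k^-(\infty)=0$. Leaving one added edge empty shows that $s_{k+1}^+\ge s_k^+/2$, which extends the second claim of Lemma 2 to both parities. Together with Lemma 4, this gives
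$$s_{k-1}(\infty)\asymp k^{-3/4},\qquad s_{k-1}(T)\le L^C\min(T,k^2)^{-3/8}\qquad(1\le k\le n).\tag{S8}$$

An edge is frozen exactly when it and the two adjacent edges never carry a wall. On a ring of size $k$ this has probability $\frac14s_{k-3}^+(T)$. Apply this with $k=\min(n,\ell(T))$ and use Lemma 3. The probability $p$ that a given edge is frozen satisfies
$$p\ge c\min(n,\ell(T))^{-3/4}.\tag{S9}$$

Two wall-free edges at distance $x$ cut the ring into two segments that evolve independently. Therefore
$$\mathbb P(\text{both are frozen})\le s_{x-1}(T)\,s_{n-x-1}(T).\tag{S10}$$

Let $F$ be the number of edges frozen in all runs. For $R=1$ it suffices to take $T=\infty$. Then $\mathbb EF\ge cn^{1/4}$, and by (S8) and (S10),
$$\mathbb EF^2\le Cn^{1/4}+Cn\sum_{x=1}^{n-1}x^{-3/4}(n-x)^{-3/4}\le Cn^{1/2}.$$
Thus $\mathbb P(F>0)\ge(\mathbb EF)^2/\mathbb EF^2\ge c$.

For $R\ge2$ we have $T\le n^{4/3}$. If $x<\ell(T)$, then (S8) and (S9) bound the right side of (S10) by $L^{C'}x^{-3/4}p$, with $C'$ absolute. If $x\ge\ell(T)$, then Lemma 3 confines the two events to disjoint arcs, so their joint probability is at most $p^2+2n^{-10}$. With $\mu=\mathbb EF=np^R$,
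$$\mathbb EF^2\le\mu^2+o(1)+\mu\Big(1+2L^{C'R}\sum_{x\ge1}x^{-3R/4}\Big).$$
The series converges because $R\ge2$. If $T\le L^{-C}n^{8/(3R)}$ with $C$ large, then (S9) gives $\mu\ge L^{(C'+1)R}$. Hence $\mathbb P(F>0)\to1$.

**Restoring the marks.** The bound of Lemma 5 holds for all nodes in all runs, except with probability $Rn^{-7}$. Condition on arrows and initial spins for which it holds. An edge that is frozen at zero temperature remains frozen in a run if no mark lies on the paths from its four nodes.

The marks form an independent Poisson process. So this has probability at least $e^{-4\eta L^3T}$, which is $1-o(1)$ because $T\le L^{-4}e^{4\beta}$. Applying this to a given edge and using (S9) proves c). Applying it to the first edge counted by $F$ proves d). ∎

## S4 Recurrent activity on the square lattice

We use two results of Nanda, Newman and Stein (2000) on the process in Proposition 4. Almost surely, every spin flips infinitely often, and every spin makes only finitely many flips that strictly lower the energy. The argument below adapts the recurrence method of Camia, De Santis and Newman (2002), who showed that flat walls and walls with a single step recur.

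*Proof of Proposition 4.* Let $\Omega$ be the set of subsequential limits of $\sigma^t$ as $t\to\infty$. By the conditional Borel–Cantelli lemma, almost surely every finite pattern that occurs at arbitrarily late times is occupied for an infinite total time. Likewise, every flip that it allows is performed from it infinitely often.

Call a node *tied* if it disagrees with exactly two neighbors. Almost surely $\Omega$ is closed under flips of tied nodes, some configuration in $\Omega$ has a tied node, and

$(\ast)$ in no configuration of $\Omega$ does a node disagree with more than two neighbors.

Call a directed edge *recurrent* if it is active in some configuration of $\Omega$. Such an edge has $A_\infty=\infty$. If two adjacent nodes $z$ and $z'$ can be flipped in succession within $\Omega$, then $(z,z')$ is recurrent. We show that some half-line consists of equally directed recurrent edges.

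**Finding a corner.** Some $\omega\in\Omega$ has a node that disagrees with two perpendicular neighbors. Indeed, suppose that a tied node $v$ disagrees with two opposite neighbors. Then one of $v+e_1$ and $v+e_2$ disagrees with $v+e_1+e_2$. After flipping $v$ if necessary, that node also disagrees with $v$.

By symmetry, we may assume that $\omega$ has a plus node $v$ whose left and lower neighbors are minus.

For a plus node $z$, let $\mathcal D(z)$ be the set of nodes reachable from $z$ by steps left or down through plus nodes, including $z$ itself. If $\mathcal D(z)$ is finite, we can flip it row by row from the bottom, going from left to right. Each node has minus on its left and below when its turn comes. By $(\ast)$ at the last flip, $z+e_1$ and $z+e_2$ are plus. Since $\mathcal D(v)=\{v\}$, one of two cases occurs.

**Case 1: all the sets $\mathcal D(v+ke_1)$, $k\ge0$, are finite.** The last two flips for $\mathcal D(v+(k+1)e_1)$ are at $v+ke_1$ and $v+(k+1)e_1$. So the half-line going right from $v$ consists of recurrent edges.

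**Case 2: some $\mathcal D(z)$ is finite and $\mathcal D(z+e_1)$ is infinite.** Flip $\mathcal D(z)$. The set $\mathcal D(z+e_1)$ stays infinite, because a path entering $\mathcal D(z)$ cannot leave it. Put $z_k=z-ke_2$. We claim that, in the new configuration, every $z_k$ is minus and every $z_k+e_1$ is plus with infinite $\mathcal D$.

This holds for $k=0$. Suppose that it holds up to $k$. The left neighbor of $z_k+e_1$ is minus, so its lower neighbor must be plus with infinite $\mathcal D$. Moreover, $z_0,\dots,z_k$ can be flipped in turn, since each then has plus above it and on its right. By $(\ast)$ at the last of these flips, $z_{k+1}$ is minus. This proves the claim, and the same flips show that every edge $(z_k,z_{k+1})$ is recurrent.

**Conclusion.** By symmetry, all directed edges are recurrent with the same probability $\rho$. Along any line, the indicators of recurrence form a stationary ergodic sequence, since they are a factor of an i.i.d. field. If $\rho<1$, then almost surely no half-line would consist of recurrent edges. Hence $\rho=1$. ∎
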